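# Distribution-Free Forecast Horizons

Claude

*Autonomous unpublished manuscript*

**An exact extreme-point criterion for stationary finite-alphabet laws, with expansion rates**

Preprint, January 2027

## Abstract

A forecast horizon is safe if, at each date and outside an event of prescribed probability, the forecast of that block is within a total-variation tolerance of the true conditional law. This paper determines when horizons can grow if safety is required under every stationary law on a finite alphabet, with no catalog of candidates and no mixing assumption. Under an ergodic law, a convergent predictor's safe horizon can tend to infinity in probability exactly when the entropy rate is zero. More generally, if the one-step conditional laws are known only to lie in a compact convex set, growth is possible exactly when they are almost surely extreme points of that set. One deterministic rule succeeds whenever any rule does.

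For the unrestricted class we also find all attainable rates, allowing the predictor and rule to be tuned to the law. Horizons $m_n$ can be approved with probability tending to one, at every tolerance and error level, exactly when $m_n=o(n)$ and, for each fixed $J$, the next $m_n$ symbols can be guessed with vanishing error from the preceding $n-Jm_n$. The thresholds are $o(n)$ for Sturmian processes and $o(\sqrt n\log n)$ for the squarefree process. When the known set is a nontrivial polytope of strictly positive laws, the threshold is $o(\sqrt n)$ for every ergodic finite-order Markov chain whose transition laws are vertices. Finally, for tolerance below $1/2$ and error level below $1/8$, simultaneous safety at all dates over the unrestricted class permits almost-sure growth under an ergodic law exactly when that law is periodic.

## 1 The question without a catalog

Ornstein (1978) showed that one predictor estimates the next conditional probability of every stationary ergodic finite-alphabet process, with error tending to zero in probability. That theorem offers no way to tell from a finite record whether the error is already small. Mesawi (2026) recast the difficulty as a question about horizons. A certifier reads the record and names a number of steps over which the forecast may be used. Wrong approvals must be rare under each possible law, and the approved horizon should grow. For a known countable catalog of laws that copy one remote bit, growth is possible exactly when the copying biases tend to zero.

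A forecaster seldom has such a catalog. This paper solves the problem for the class in which universal prediction is usually posed: all stationary laws on a finite alphabet. It also treats the subclass whose one-step conditional laws lie in any given compact convex set $K$. There are four results.

1. **Existence (Theorem 3).** For an ergodic law and a predictor that converges under it, fixed-date safety and expansion in probability are compatible exactly when the one-step conditional law is almost surely an extreme point of $K$. Without a restriction this means zero entropy. A single rule, which does not know the law, handles every positive case.
2. **Rates (Theorem 9).** In the unrestricted class, we characterize for each stationary law the horizon schedules that can be certified at every tolerance and error level. A plain backtest, using a guessing rule suited to the law, attains all of them.
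3. **Noise (Theorem 12).** If $K$ has more than one point and contains only strictly positive laws, every certifiable schedule under an ergodic law is $o(\sqrt n)$. This is sharp for finite-order chains whose transition laws are vertices of a polytope $K$.
4. **All dates at once (Theorem 13).** In the unrestricted class, at tolerance below $1/2$ and error level below $1/8$, simultaneous safety and almost-sure expansion single out the periodic laws among the ergodic ones.

The positive results are finite-sample guarantees that use stationarity in place of mixing. The converses construct stationary laws whose records resemble those of a given process but whose conditional futures differ. The closest antecedent of the existence converse is Barber's (2020) theorem for independent binary regression. Section 6 describes this and the other ideas used.

Safety is always uniform over the class, whereas the date at which approvals begin depends on the law. The selectors in the rate theorems may be tuned to the law under which growth is sought, and the converses allow the same tuning. No claim is made about computational cost.

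## 2 The stationary classes and a counting bound

Let $\mathcal A$ be a finite alphabet with at least two symbols, and let $\Delta$ be its probability simplex. Logarithms are natural. Every stationary law $Q$ is extended to two-sided sequences, and

$$p_t^Q=Q(X_t\in\cdot\mid X_{<t})$$

is its one-step law given the infinite past. Its entropy rate is $\operatorname{ent}(Q)=\mathbb E_Q[-\log p_1^Q(X_1)]$. This vanishes exactly when $p_1^Q$ is almost surely a point mass.

For a nonempty compact convex set $K\subseteq\Delta$, put

$$\mathcal S(K)=\{Q\text{ stationary}:p_1^Q\in K\text{ almost surely}\}.$$

We use versions of $p_t^Q$ that always lie in $K$. The class $\mathcal S(\Delta)$ consists of all stationary laws. For bits and $K=[3/8,5/8]$, the class consists of stationary Santha–Vazirani sources (Santha and Vazirani, 1986). It contains every law in Mesawi's lag family.

A coherent predictor $R$ specifies a one-step law after every finite history. For a history $h$, write $R_{h,m}$ for the resulting law of the next $m$ symbols. If $Q(h)>0$, write $Q_{h,m}$ for the true conditional law, and set

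$$d_Q(h,m)=d_{\rm TV}(Q_{h,m},R_{h,m}),\qquad d_Q(h,0)=0.$$

This distance is nondecreasing in $m$. We say that $R$ *converges under* $P$ if

$$d_P(X_{1:n},m)\longrightarrow0\quad\text{in $P$-probability for every fixed }m.\tag{1}$$

Every safety proof below rests on the following elementary bound.

**Lemma 1.** *Let $(Z_j)_{j\in\mathbb Z}$ be stationary with values in $[0,1]$. For every integer $J\ge0$ and every $s\ge0$,*

$$\mathbb E\big[Z_0\,\mathbf 1\{Z_{-J}+\dots+Z_{-1}\le s\}\big]\le\frac{s+1}{J+1}.$$

*Proof.* On every path,

$$\sum_{j=0}^{J}Z_j\mathbf 1\Big\{\sum_{i=j-J}^{j-1}Z_i\le s\Big\}\le\sum_{j=0}^{J}Z_j\mathbf 1\Big\{\sum_{i=0}^{j-1}Z_i\le s\Big\}\le s+1.$$

The $J+1$ terms on the left have equal expectations. □

For example, under any stationary binary law, the probability of $n$ zeros followed by a one within $m$ steps is at most $m/n$. The bound concerns a joint event: a good record and a subsequent failure. That is the form of guarantee needed by a certifier who may abstain.

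## 3 The exact extreme-point boundary

Fix a tolerance $\tau\in(0,1)$ and an error level $\alpha\in(0,1)$. The next definition is that of Mesawi (2026), with $\mathcal S(K)$ in place of a catalog.

**Definition 2 (Safe selector).** A selector is a sequence of nonnegative integers $H_n$ determined by $X_{1:n}$ and an independent seed whose law does not depend on the process. It is *$K$-safe* for $R$ if

$$Q\{d_Q(X_{1:n},H_n)>\tau\}\le\alpha\qquad\text{for all }Q\in\mathcal S(K)\text{ and }n\ge1.\tag{2}$$

It *expands under* $P$ if $H_n\to\infty$ in $P$-probability.

**Theorem 3 (Extreme-point boundary).** *Fix $K$, $\tau$, $\alpha$, and a coherent predictor $R$. There is a deterministic $K$-safe selector $H^*$, depending only on these data, with the following property. For every ergodic $P\in\mathcal S(K)$ under which $R$ converges, these statements are equivalent:*

*(i) $p_1^P$ is almost surely an extreme point of $K$.*

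*(ii) Some $K$-safe selector expands under $P$.*

*(iii) $H^*$ expands under $P$.*

*If an ergodic $P\in\mathcal S(K)$ violates (i), then every $K$-safe selector, for every coherent predictor, satisfies*

$$\lim_{m\to\infty}\limsup_{n\to\infty}P(H_n\ge m)\le\alpha.\tag{3}$$

*Moreover, one predictor depending only on $K$ converges under all laws in $\mathcal S(K)$ that satisfy (i).*

The extreme points of $\Delta$ are the point masses, which gives the unrestricted case.

**Corollary 4 (Zero entropy).** *Let $P$ be stationary and ergodic, and let $R$ converge under $P$. A selector that is safe under every stationary law can expand under $P$ if and only if $\operatorname{ent}(P)=0$.*

For $K=[3/8,5/8]$, Theorem 3 excludes fair independent bits. It admits each process that copies a fixed remote bit with probability exactly $5/8$. Random futures can therefore be certified, provided that their one-step laws are as sharp as the assumptions allow.

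### 3.1 Necessity: hidden labels on remote windows

Suppose a one-step law is a mixture of two members of $K$. An alternative process can choose between them by looking up a remote window of the record in a random table. Positive entropy prevents windows from repeating, so the record says almost nothing about the table. Given the table, however, the record determines the coming choices. We state the argument with a variable label frequency $\theta$, for reuse in Section 4.2.

Let $P\in\mathcal S(K)$ be ergodic with $\operatorname{ent}(P)>0$. Let $q^0,q^1$ be measurable maps from infinite pasts to $K$. Suppose that, for some $F\subset\mathcal A$,

$$\delta:=q^1(F)-q^0(F)\ge0,\qquad\kappa:=\mathbb E_P\delta>0.$$

Take integers $D\ge2$ and $1\le m\le n/2$, and take $0<\theta<1$. Put $L=Dn$ and $V=m\theta(1-\theta)$. Let $\bar P$ be the law of $(X_t)_{t\le L}$ that draws $X_{\le0}$ from $P$ and then uses the kernel $(1-\theta)q^0+\theta q^1$.

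**Lemma 5.** *Suppose $\bar P$ has a density with respect to $P$ whose second moment is at most $\Gamma$. There is a law $\widetilde P$ on records of length $n$, whose density with respect to $P$ also has second moment at most $\Gamma$, such that every $K$-safe selector for every coherent predictor satisfies*

$$\widetilde P(H_n\ge m)\le\alpha+\frac1{1-\tau}\left(\frac6D+\frac{20}{\kappa^2V}+3\sqrt{\Gamma a_{n,D}}+\sqrt{\Gamma b_m}\right).\tag{4}$$

*The numbers $a_{n,D}$ and $b_m$ do not depend on $\theta$. They satisfy $a_{n,D}\to0$ as $n\to\infty$ for fixed $D$, and $b_m\to0$ as $m\to\infty$.*

*Proof.* Put $w=\lfloor n/2\rfloor$ and $W_t=X_{t-n:t-n+w-1}$. Define

$$a_{n,D}=P\{W_1,\dots,W_L\text{ are not distinct}\},\qquad b_m=P\Big\{\frac1m\sum_{t=1}^m\delta(X_{<t})<\frac{3\kappa}4\Big\}.$$

The ergodic theorem gives $b_m\to0$.

*Repeated windows.* Divide time into consecutive intervals of length $\ell=\lfloor w/2\rfloor$. If $W_t=W_{t-j}$, then $X_i=X_{i-j}$ throughout one of $O(D)$ such intervals. Given the past before an interval, each $j\in\{1,\dots,L\}$ permits just one word with this property. By the ergodic theorem for $-\log p_t^P(X_t)$, the realized word has conditional probability at most $e^{-\ell\operatorname{ent}(P)/2}$, outside an event of probability $o(1)$. Each interval therefore contributes at most $Le^{-\ell\operatorname{ent}(P)/2}+o(1)$. Hence $a_{n,D}\to0$.

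*The alternatives.* Given a table $\xi:\mathcal A^w\to\{0,1\}$, generate a block as follows. Draw $X_{\le0}$ from $P$, draw $X_t$ from $q^{\xi(W_t)}(X_{<t})$ for $1\le t\le L$, and keep $X_{1:L}$. Concatenate independent copies of this block and shift by a uniform phase. The resulting law $P_\xi$ is stationary and ergodic.

Given the phase, the discarded pasts, and the preceding output, the next symbol has a law in $K$. Convexity gives $P_\xi\in\mathcal S(K)$.

In the *actual experiment*, the entries of $\xi$ are independent Bernoulli variables of parameter $\theta$, and the data have law $P_\xi$. Let $h$ be the record and $Y$ the next $m$ symbols. Put

$$\lambda_s=\xi(h_{s:s+w-1})\qquad(1\le s\le m).$$

When $h$ and $Y$ lie in one block, $\lambda_s$ is the label used to generate $Y_s$.

*Transfer.* In the *ideal experiment*, generate one block with a fresh Bernoulli label at every date. Its law, including the past, is $\bar P$. Choose the position of $(h,Y)$ uniformly among the positions inside the block, and let $\lambda_s$ be the label used for $Y_s$. Let $\widetilde P$ be the law of $h$. Stationarity of $P$ and Jensen's inequality give the asserted second-moment bound.

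Reveal the entries of $\xi$ only when they are used. This couples the two blocks so that they agree unless a window repeats in the ideal block. The actual phase places $(h,Y)$ across a block boundary with probability at most $2/D$. By Cauchy–Schwarz, $\bar P(E)\le\sqrt{\Gamma P(E)}$ for every event $E$. The two laws of $(h,\lambda,Y)$ are therefore within total variation

$$\beta=2/D+\sqrt{\Gamma a_{n,D}}.$$

*Separation.* Define

$$T(y)=\sum_{s=1}^m(\lambda_s-\theta)\mathbf 1\{y_s\in F\},\qquad G=\{y\in\mathcal A^m:T(y)>\kappa V/2\}.$$

In the ideal experiment, $\lambda$ is independent of $h$. For fixed $y$, the variable $T(y)$ has mean zero and variance at most $V$. Chebyshev's inequality gives

$$\mathbb E\,R_{h,m}(G)\le\frac4{\kappa^2V}.$$

Condition now on everything before the label at date $t$ is drawn. The corresponding summand of $T(Y)$ has mean $\theta(1-\theta)\delta(X_{<t})$ and second moment at most $\theta(1-\theta)$. Thus $T(Y)$ is $V$ times an average of $m$ consecutive values of $\delta$, plus a martingale sum of variance at most $V$. It follows that

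$$\Pr(Y\notin G)\le\sqrt{\Gamma b_m}+\frac{16}{\kappa^2V}.$$

In the actual experiment, $G$ is determined by $(\xi,h)$, so

$$1-d_{P_\xi}(h,m)\le\Pr(Y\notin G\mid\xi,h)+R_{h,m}(G).$$

Taking expectations and transferring the two ideal bounds gives

$$(1-\tau)\Pr\{d_{P_\xi}(h,m)\le\tau\}\le2\beta+\sqrt{\Gamma b_m}+\frac{20}{\kappa^2V}.$$

Safety under each $P_\xi$, together with monotonicity in the horizon, gives

$$\widetilde P(H_n\ge m)\le\beta+\alpha+\Pr\{d_{P_\xi}(h,m)\le\tau\}.$$

These two inequalities imply (4). □

*Proof of necessity in Theorem 3.* Suppose (i) fails. A nonextreme point of $K$ is not a point mass, so $\operatorname{ent}(P)>0$.

For $p\in K$ and $a\in\mathcal A$, let $\nu_a(p)$ maximize the $a$-coordinate over the compact set $\{\nu:p+\nu\in K,\ p-\nu\in K\}$. Break ties lexicographically, which makes the choice measurable. The maximum is nonnegative, and it is positive for some $a$ whenever $p$ is not extreme. Choose $a$ for which the maximum at $p_1^P$ has positive expectation.

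Apply Lemma 5 with

$$q^1=p^P+\nu_a(p^P),\qquad q^0=p^P-\nu_a(p^P),\qquad F=\{a\},\qquad\theta=\tfrac12.$$

Then $\bar P=P$ and $\Gamma=1$, the law $\widetilde P$ is the record law of $P$, and $V=m/4$. In (4), let $n$, then $m$, and then $D$ tend to infinity. This proves (3) and excludes (ii). □

### 3.2 Sufficiency: audits and a universal rule

Forecast error is not observed. We bound it by the conditional mean of an observed cost.

An *audit* of window $k$ and size $B$ is a pair of maps $r:\mathcal A^k\to\Delta$ and $c:\mathcal A^k\to[-B,B]^{\mathcal A}$ such that

$$\langle q,c(z)\rangle\ge d_{\rm TV}(q,r(z))\qquad(q\in K,\ z\in\mathcal A^k).\tag{5}$$

Write $r_t=r(X_{t-k:t-1})$, and let $c_t$ be the $X_t$-coordinate of $c(X_{t-k:t-1})$. Under each $Q\in\mathcal S(K)$,

$$e_t:=\mathbb E_Q[c_t\mid X_{<t}]\ge d_{\rm TV}(p_t^Q,r_t)\ge0.$$

Let $\widehat R_{h,m}$ be the block law obtained by running the kernel $r$ for $m$ steps from $h$.

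**Lemma 6.** *Fix an audit, integers $m,v\ge1$ and $n\ge k+v$, and $s>0$. For $Q\in\mathcal S(K)$, put*

$$S_n=\sum_{t=n-v+1}^nc_t,\qquad\mu=\mathbb E_Qc_1,\qquad\widehat d_m=d_{\rm TV}(Q_{X_{1:n},m},\widehat R_{X_{1:n},m}).$$

*Then*

$$\mathbb E_Q\big[\widehat d_m\mathbf 1\{S_n\le s\}\big]\le\rho(m,s):=\frac{2(2s+1)m}{v}+\frac{B^2v}{s^2},\tag{6}$$

*and*

$$\mathbb E_Q\widehat d_m\le2m\mu,\qquad Q(S_n>s)\le\frac{2v\mu}s+\frac{4B^2v}{s^2}.\tag{7}$$

*Proof.* Let $\widehat d_m^{\,\infty}$ be the same distance with the true block law conditioned on $X_{\le n}$. Convexity gives $\widehat d_m\le\mathbb E_Q[\widehat d_m^{\,\infty}\mid X_{1:n}]$. Define the stationary sequence

$$Z_j=\min\Big\{1,\sum_{t=n+jm+1}^{n+(j+1)m}e_t\Big\}.$$

Couple the true continuation and the $r$-continuation maximally at each step until they disagree. Let $T$ be the first date $t>n$ with $e_{n+1}+\dots+e_t>1$. The event $\{t<T\}$ is determined by $X_{<t}$. Therefore

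$$\widehat d_m^{\,\infty}\le\mathbb E_Q\Big[\mathbf 1\{T\le n+m\}+\sum_{t=n+1}^{n+m}e_t\mathbf 1\{t<T\}\ \Big|\ X_{\le n}\Big]\le2\,\mathbb E_Q[Z_0\mid X_{\le n}].$$

This proves the first bound in (7).

The martingale sum $M=\sum_{t=n-v+1}^n(e_t-c_t)$ has second moment at most $B^2v$. Put $J=\lfloor v/m\rfloor$. If $S_n\le s$ and $M\le s$, then $Z_{-J}+\dots+Z_{-1}\le2s$. This last event is determined by $X_{\le n}$. Lemma 1 now bounds the left side of (6) by

$$\frac{2(2s+1)}{J+1}+Q(M>s),$$

and Chebyshev's inequality gives (6).

Finally, $S_n>s$ requires $\sum_{t=n-v+1}^ne_t>s/2$ or $-M>s/2$. The inequalities of Markov and Chebyshev give the second bound in (7). □

The right side of (6) does not depend on $Q$. It remains to find audits whose mean cost vanishes under all laws satisfying (i).

**Lemma 7.** *For each $n\ge16$ there is an audit of window at most $n/2$ and size at most $n^{1/4}$, depending only on $K$ and $n$, with the following property. Its mean cost $\mu_n$ tends to zero under every $P\in\mathcal S(K)$ that satisfies (i).*

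*Proof.* *One extreme point.* Let $p$ be extreme in $K$, and let $\varepsilon>0$. The convex hull of

$$\{(q,d_{\rm TV}(q,p)):q\in K\}$$

is compact. By extremality, its only point above $p$ is $(p,0)$. Separate it strictly from the half-line $\{p\}\times[\varepsilon,\infty)$. The separating hyperplane is not vertical, because it separates $(p,0)$ from $(p,\varepsilon)$. We obtain a vector $c$ with

$$\langle q,c\rangle>d_{\rm TV}(q,p)\quad(q\in K),\qquad\langle p,c\rangle<\varepsilon.$$

The inequalities are strict and $K$ is compact. A small perturbation therefore gives an audit $(r,c)$ of window zero, with rational entries, for which $\langle p,c\rangle<\varepsilon$.

*One law.* List all audits with rational entries as $(r^j,c^j)$. Arrange that the $j$th has window and size at most $j$, by inserting copies of a trivial audit with $c\equiv1$.

Suppose $P$ satisfies (i). For almost every past, choose the first window-zero audit whose conditional mean cost is below $\varepsilon$. Replace all but finitely many of these choices by the trivial audit, on a set of probability less than $\varepsilon$. The choice is now a finite-valued measurable function of the past. Approximate it in probability by a function of finitely many coordinates, closely enough to change the mean cost by less than $\varepsilon$. The result is a listed audit with mean cost below $3\varepsilon$. Hence

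$$\inf_j\mathbb E_Pc_1^j=0.\tag{8}$$

*All laws.* Put $N=\lfloor n^{1/4}\rfloor$ and $v=\lfloor n/4\rfloor$. For $N$ experts with losses in $[-N,N]$, exponential weights with a suitable rate $\eta$ have regret at most $N\sqrt{2v\log N}$ over $v$ rounds, on every loss sequence (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2).

At date $t$, for each $0\le u<v$, form probability weights on $\{1,\dots,N\}$ proportional to

$$\exp\{-\eta(c^j_{t-u}+\dots+c^j_{t-1})\}.$$

Average these $v$ weight vectors, and use the result to mix both the forecasts $r^j$ and the cost vectors $c^j$. Convexity preserves (5). The mixture is an audit of window at most $N+v\le n/2$ and size at most $N$.

By stationarity, the term with index $u$ has the expected loss of round $u+1$ of the exponential-weights algorithm. Consequently

$$0\le\mu_n\le\min_{j\le N}\mathbb E_Pc_1^j+N\sqrt{\frac{2\log N}{v}},$$

and the right side tends to zero by (8). □

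*Proof of sufficiency in Theorem 3.* At date $n\ge16$, use the audit from Lemma 7 with $v=\lfloor n/4\rfloor$ and $B=n^{1/4}$. Put

$$\varepsilon_m=\frac{\alpha\tau}{2m(m+1)},\qquad s_m=\frac{\varepsilon_mv}{8m}.$$

Let $H_n^*$ be the largest $m\in\{1,\dots,n\}$ such that

$$\rho(m,s_m)\le\varepsilon_m,\qquad S_n\le s_m,\qquad d_{\rm TV}(R_{X_{1:n},m},\widehat R_{X_{1:n},m})\le\tau/2.\tag{9}$$

Set $H_n^*=0$ if no horizon qualifies or if $n<16$.

A wrong approval under $Q$ requires $\widehat d_m>\tau/2$ at some qualifying $m$. By (6) and Markov's inequality, its probability is at most $\sum_m2\varepsilon_m/\tau=\alpha$. Thus $H^*$ is $K$-safe.

Now let $P$ satisfy (i), let $R$ converge under $P$, and fix $m$. We have

$$\rho(m,s_m)=\frac{\varepsilon_m}2+\frac{2m}v+\frac{64m^2B^2}{\varepsilon_m^2v}\longrightarrow\frac{\varepsilon_m}2.$$

Since $\mu_n\to0$, the bounds (7) give $P(S_n\le s_m)\to1$ and $\widehat d_m\to0$ in probability. Together with (1), these facts show that (9) holds with probability tending to one. Hence (i) implies (iii), and (iii) implies (ii).

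For the last assertion, define a predictor that uses the kernel of the $n$th audit after histories of length $n\ge16$. By (7), $\mathbb E_Pd_P(X_{1:n},1)\le2\mu_n$. Stepwise coupling then gives

$$\mathbb E_Pd_P(X_{1:n},m)\le2(\mu_n+\dots+\mu_{n+m-1})\longrightarrow0.$$

This completes the proof. □

## 4 Expansion rates

**Definition 8 (Certifiable schedule).** A sequence $(m_n)$ of positive integers is *$K$-certifiable under* $P$ if, for every $\tau,\alpha\in(0,1)$, there are a coherent predictor and a $K$-safe selector with $P(H_n\ge m_n)\to1$. Both may depend on $P$ and on the schedule. We say *certifiable* when $K=\Delta$.

### 4.1 Backtests and the unrestricted class

Let

$$u_P(k,m)=\min_{f:\mathcal A^k\to\mathcal A^m}P\{f(X_{1:k})\ne X_{k+1:k+m}\}$$

be the least error in guessing $m$ symbols from the preceding $k$. It is nonincreasing in $k$ and nondecreasing in $m$. Guessing one block and then continuing from that guess shows that

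$$u_P(k,m+m')\le u_P(k,m)+u_P(k,m').\tag{10}$$

**Theorem 9 (All certifiable schedules).** *Let $P$ be any stationary law. A schedule $(m_n)$ is certifiable under $P$ if and only if $m_n=o(n)$ and*

$$u_P(n-Jm_n,m_n)\longrightarrow0\qquad\text{for every fixed integer }J\ge1.\tag{11}$$

Condition (11) leaves room in the record to try the guessing rule on $J$ earlier blocks. In this asymptotic sense, no safe procedure certifies more than a backtest does.

*Proof of sufficiency.* Choose $J\ge1$ with $J+1\ge1/(\alpha\tau)$. Let $R$ use the conditional laws of $P$, extended arbitrarily to null histories. Write $m=m_n$ and $k=n-Jm$, and abstain if $k<0$. Let $f$ attain $u_P(k,m)$.

Let $Z_j$ indicate that $f$, applied to the $k$ symbols ending at date $n+jm$, misses the next $m$ symbols. The record determines $Z_{-J},\dots,Z_{-1}$. Approve $m$ when these all vanish and $R_{X_{1:n},m}$ gives mass at least $1-\tau$ to the current guess. Otherwise abstain.

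For every stationary $Q$, Lemma 1 gives $Q(H_n=m,Z_0=1)\le1/(J+1)$. Hence

$$Q\{H_n=m,\ Q(Z_0=1\mid X_{1:n})>\tau\}\le\frac1{\tau(J+1)}\le\alpha.$$

At every other approval, the true law and the forecast both put mass at least $1-\tau$ on one block, so their distance is at most $\tau$. The selector is therefore safe. Under $P$, a union bound and Markov's inequality give

$$P(H_n<m)\le(J+1/\tau)\,u_P(n-Jm,m)\longrightarrow0.\qquad\square$$

The converse first turns any safe selector into a guarantee about the realized future. Let $g(h)$ be a most probable block under $R_{h,m}$.

**Lemma 10.** *Every $\Delta$-safe selector satisfies, for all stationary $Q$ and all $n,m\ge1$,*

$$Q\{H_n\ge m,\ X_{n+1:n+m}\ne g(X_{1:n})\}\le2\alpha+2\tau.\tag{12}$$

*Proof.* Consider the directed graph with vertex set $\mathcal A^n$ in which each word of length $n+1$ is an edge from its prefix to its suffix. The law of $X_{1:n+1}$ under $Q$ is a circulation on this graph. It is therefore a convex combination of uniform laws on simple directed cycles.

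Each simple cycle spells a periodic sequence. Under a uniform shift of that sequence, the record determines the phase and hence the whole future. For this stationary law, every outcome in

$$E=\{H_n\ge m,\ R_{X_{1:n},m}(g(X_{1:n}))<1-\tau\}$$

is a wrong approval. Thus $E$ has probability at most $\alpha$ under each cycle law. Since $E$ depends only on the record and the seed, averaging gives $Q(E)\le\alpha$.

Safety under $Q$ itself removes a second event of probability at most $\alpha$. At every remaining outcome with $H_n\ge m$, the block $g(X_{1:n})$ has true conditional probability at least $1-2\tau$. □

*Proof of necessity in Theorem 9.* Fix a $\Delta$-safe selector, a date $n$, and a horizon $m$. Put $\eta=P(H_n<m)$.

*The horizon is sublinear.* Form a block from a $P$-distributed word of length $n+m-1$ followed by an independent uniform symbol. Concatenate independent blocks and shift by a uniform phase. At $m$ of the $n+m$ phases, the record lies within the $P$-word and the horizon contains the uniform symbol. At these phases, approval has probability $1-\eta$, and the guess then fails with probability at least $1/2$. Lemma 10 gives

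$$\frac{m(1-\eta)}{2(n+m)}\le2\alpha+2\tau.\tag{13}$$

*Periodic loss of memory.* Suppose $k=n-Jm\ge0$, and put $T=(J+1)m$. Generate a process in segments of length $T$. Draw each segment from the conditional law of $P$ given only the preceding $k$ symbols.

The final $k$ symbols of successive segments form a Markov chain for which the $k$-marginal of $P$ is invariant. Run this chain in that invariant law and shift by a uniform phase. The resulting process is stationary. Each segment, together with its $k$ preceding symbols, is a $P$-distributed word of length $k+T=n+m$.

Consider a phase at which the record ends $s$ places before the end of a segment, where $0\le s\le\lfloor m/2\rfloor$. The record has exactly its law under $P$, so $H_n<m$ has probability $\eta$. The horizon contains the first $\lceil m/2\rceil$ symbols of the next segment. Given the whole past before that segment, these symbols depend only on the last $k$ symbols. Any guess from the record therefore misses them with probability at least $u_P(k,\lceil m/2\rceil)$.

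These phases have total probability at least $1/(2(J+1))$. Lemma 10 gives

$$u_P(k,\lceil m/2\rceil)-\eta\le2(J+1)(2\alpha+2\tau).$$

By (10),

$$u_P(n-Jm,m)\le8(J+1)(\alpha+\tau)+2\eta.\tag{14}$$

For a certifiable schedule, we may take $\eta\to0$ for each choice of $\alpha$ and $\tau$. Let $n\to\infty$ and then $\alpha,\tau\to0$. Inequality (13) gives $m_n=o(n)$, and (14) gives (11). □

The criterion can be evaluated. Write $\operatorname{Ent}$ for Shannon entropy, and let $N_P(k)$ be the number of words of length $k$ with positive probability.

To define the *squarefree process*, choose independent uniform residues $\omega_p$ modulo $p^2$ for all primes $p$. Set $X_t=0$ if $t\equiv\omega_p\pmod{p^2}$ for some $p$, and $X_t=1$ otherwise. This ergodic process describes the pattern frequencies of the squarefree integers (Cellarosi and Sinai, 2013).

**Corollary 11.** *Let $P$ be stationary.*

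*(a) Every schedule with $m_n=o\big(n/(1+\operatorname{Ent}(X_{1:n}))\big)$ is certifiable under $P$.*

*(b) If $N_P(k+1)-N_P(k)$ is bounded, then $(m_n)$ is certifiable exactly when $m_n=o(n)$.*

*(c) Under the squarefree process, $(m_n)$ is certifiable exactly when $m_n=o(\sqrt n\log n)$.*

Appendix A gives the proof. Part (b) covers periodic laws and the Sturmian codings of irrational rotations, for which $N_P(k)=k+1$.

### 4.2 A square-root law under a noise floor

In a backtest of a deterministic rule, one failure is conclusive. When every symbol remains possible, about $\sqrt n$ altered transitions can hide within sampling fluctuations. This changes the largest attainable rate. Define

$$\varepsilon_P(k)=\inf_{f:\mathcal A^k\to K}P\{f(X_{1:k})\ne p_{k+1}^P\}.$$

**Theorem 12 (Square-root law).** *Suppose $K$ has more than one point and all its members have coordinates at least $\gamma>0$. Let $P\in\mathcal S(K)$ be ergodic.*

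*(a) If $\limsup_nm_n/\sqrt n>0$, then no $K$-safe selector has $P(H_n\ge m_n)\to1$. This holds for every coherent predictor and every $\tau,\alpha\in(0,1)$.*

*(b) Suppose also that $K$ is a polytope, that $p_1^P$ is almost surely a vertex, and that $\varepsilon_P(k)=O(k^{-1/2})$. Then $(m_n)$ is $K$-certifiable under $P$ if and only if $m_n=o(\sqrt n)$.*

*Proof.* (a) The noise floor gives $\operatorname{ent}(P)>0$. Choose a symbol $a$ whose probability is not constant on $K$. For $F=\{a\}$ or $F=\mathcal A\setminus\{a\}$, let $q$ maximize $q(F)$ over $K$. For at least one of these two choices, $\kappa=\mathbb E_P[q(F)-p_1^P(F)]$ is positive. Take $q^0=p^P$ and $q^1=q$.

Along a subsequence, $m_n\ge m:=\lceil c\sqrt n\rceil$ for some $c>0$. Fix $D$ and $M$ so large that

$$\alpha+\frac1{1-\tau}\Big(\frac6D+\frac{20}{\kappa^2M}\Big)<1,$$

and put $\theta=M/m$. Then $V\to M$. For $p\in K$, the one-step likelihood ratio has second moment

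$$\sum_x\frac{\{(1-\theta)p(x)+\theta q(x)\}^2}{p(x)}=1+\theta^2\Big(\sum_x\frac{q(x)^2}{p(x)}-1\Big)\le1+\frac{\theta^2}\gamma.$$

Multiplying over $L=Dn$ steps shows that Lemma 5 applies with the constant $\Gamma=\exp\{DM^2/(c^2\gamma)\}$. By (4), $\widetilde P(H_n\ge m)$ stays bounded away from one along the subsequence. But

$$\widetilde P(H_n<m)\le\sqrt{\Gamma P(H_n<m)},$$

so $P(H_n<m_n)$ cannot tend to zero.

(b) Necessity follows from (a). For each vertex $r$ of $K$, choose a vector $c^r$ whose inner product is zero at $r$ and at least one at every other vertex. Since $d_{\rm TV}(\cdot,r)$ is convex and at most one, the pair $(r,c^r)$ satisfies (5). Let $B$ bound the entries of these finitely many vectors.

Take $k=v=\lfloor n/2\rfloor$. Choose a vertex-valued $f$ attaining $\varepsilon_P(k)$, and use the audit $(f,c^f)$. Its mean cost under $P$ is $\mu\le B\varepsilon_P(k)=O(n^{-1/2})$. For $m=m_n=o(\sqrt n)$, put $s=n^{3/4}m^{-1/2}$. Then $s/\sqrt n\to\infty$ and $sm/n\to0$. The right sides of (6) and (7) all tend to zero.

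Let $R$ use the conditional laws of $P$. Approve $m$ when

$$\rho(m,s)\le\alpha\tau/2,\qquad S_n\le s,\qquad d_{\rm TV}(R_{X_{1:n},m},\widehat R_{X_{1:n},m})\le\tau/2.$$

Inequality (6) proves $K$-safety, and (7) gives approval with $P$-probability tending to one. □

For a finite-order Markov chain, $\varepsilon_P(k)$ is eventually zero. In particular, take Mesawi's lag law with bias $1/8$ and any fixed lag. Against all stationary binary laws with one-step probabilities in $[3/8,5/8]$, its certifiable schedules are exactly those of order $o(\sqrt n)$.

## 5 Simultaneous safety and periodic laws

In the lag family, fixed-date safety with expansion in probability is equivalent to simultaneous safety with almost-sure expansion. In the unrestricted class the two requirements separate. Simultaneous safety means

$$Q\{d_Q(X_{1:n},H_n)>\tau\text{ for some }n\}\le\alpha\qquad\text{for every stationary }Q.\tag{15}$$

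Call a law *periodic* if it is uniform on the shifts of one periodic sequence. We use the theorem of Fine and Wilf (1965): a word with periods $p$ and $p'$ and length at least $p+p'$ has period $\gcd(p,p')$.

**Theorem 13 (Periodic boundary).** *Let $0<\tau<1/2$ and $0<\alpha<1/8$, and let $P$ be stationary and ergodic. A coherent predictor and a selector satisfying (15) and $H_n\to\infty$ almost surely under $P$ exist if and only if $P$ is periodic.*

*Proof.* *Periodic laws.* Let $P$ have least period $p$. After the first $p$ dates, let $R$ predict $X_t=X_{t-p}$ with certainty. At dates $n\ge N>p$, approve $m=\lfloor\sqrt n\rfloor$ if the record has positive $P$-probability. Otherwise abstain.

Fix a stationary $Q$ and one of the $p$ sequences $x$ carrying $P$. Suppose $n$ is the first date at which approval along $x$ is wrong under $Q$. Apply Lemma 1 with $s=0$ and $J=\lfloor(n-p)/m\rfloor$, where $Z_j$ indicates that $X_t\ne X_{t-p}$ for some $t\in(n+jm,n+(j+1)m]$. This gives

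$$\tau\,Q(X_{1:n}=x_{1:n})\le\frac m{n-p}.$$

Every wrong approval along $x$ lies in this one cylinder. The probability in (15) is therefore at most $(p/\tau)\sup_{n\ge N}\sqrt n/(n-p)$, which is at most $\alpha$ for large $N$.

*Fresh words.* Call a word of length $\ell$ *fresh* if its suffix of length $\lceil3\ell/4\rceil$ occurs in it only once. We claim that a sequence with only finitely many fresh prefixes is eventually periodic.

For each large $\ell$, the stated suffix of the length-$\ell$ prefix has least period $p_\ell\le\ell/4$. The suffixes for $\ell$ and $\ell+1$ overlap in at least $p_\ell+p_{\ell+1}$ places. By the Fine–Wilf theorem, the overlap has period $\gcd(p_\ell,p_{\ell+1})$, and this period extends to both suffixes. Thus $p_\ell=p_{\ell+1}$, which proves the claim.

*Forced abstention.* Assume (15), and let $\varphi(h)$ be the probability, over the seed, that $H_{|h|}\ge1$ on the record $h$. Let $w$ be fresh with large length $\ell$, and put $\sigma=\lceil\sqrt\ell\rceil$. Fix two symbols. For each of them, say $b$, choose a word $z_b$ of length $\sigma$ that begins with $b$ and does not occur in $w$. This is possible when $2^{\sigma-1}>\ell$. Let $C_b$ be the periodic law obtained by repeating $wz_b$.

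Let $h$ be a suffix of $w$ of length at least $\lceil3\ell/4\rceil+\sigma$. An occurrence of $h$ in the periodic sequence cannot end inside $z_b$, because the final $\lceil3\ell/4\rceil$ symbols of $w$ would then occur twice in $w$. It must therefore end in a copy of $w$. Since $h$ does not contain $z_b$, its last $\lceil3\ell/4\rceil$ symbols lie in that copy. Freshness forces it to end at the end of the copy.

Under $C_b$, the record $h$ is thus followed by $b$ with certainty. Since $\tau<1/2$, any approval at $h$ is wrong under at least one of the two laws. Different suffixes correspond to different phases, each of probability $1/(\ell+\sigma)$. Adding (15) for the two laws gives

$$\sum_h\varphi(h)\le2\alpha(\ell+\sigma).$$

There are at least $\ell/4-\sigma$ such suffixes. With $c=1/8-\alpha>0$, every sufficiently long fresh word therefore satisfies

$$\sum_h\{1-\varphi(h)\}\ge c\ell.\tag{16}$$

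*Conclusion.* If the ergodic law $P$ is not periodic, almost no sample is eventually periodic. For any $N$, almost every sample can then be cut successively into fresh words that satisfy (16) and have length at least $2N$. Put

$$\psi_N(x)=\sup_{n\ge N}\{1-\varphi(x_{1:n})\}.$$

By (16), the ergodic averages of $\psi_N$ are at least $c$ at the cutting dates. The ergodic theorem gives

$$P(H_n=0\text{ for some }n\ge N)\ge\mathbb E_P\psi_N\ge c.$$

Since $N$ is arbitrary, the selector abstains infinitely often with probability at least $c$. □

## 6 Related work and limits

Mesawi (2026) introduced the safety and expansion requirements used here. That paper also supplies the pattern of the converses: transfer approvals from one record law to an alternative with a different conditional future, using a second moment when the record laws are not identical. Lemma 5 replaces its remote bit by a labeled remote window, which allows any ergodic law of positive entropy to play the role of the fair coin. Our theorems use a different safety class and do not imply the criterion for the lag catalog. The converses do not, however, depend on exotic alternatives.

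**Remark 14 (Markov alternatives suffice).** The converses in Theorems 3, 9, and 12 need safety only under ergodic laws. In Lemma 10, apply the conclusion to ergodic components and integrate. They use safety only through the probability of $\{H_n\ge m,\ d_Q(X_{1:n},m)>\tau\}$, which depends on the $(n+m)$-marginal of $Q$. The Markov approximation of order $n+m$ of an ergodic member of $\mathcal S(K)$ is another ergodic member with that marginal. The three theorems therefore remain true if (2) is imposed only on the ergodic Markov chains in $\mathcal S(K)$ of arbitrary finite order.

For independent binary regression, Barber (2020), following Vovk, Gammerman, and Shafer (2005, Section 5.2), proved that a distribution-free confidence interval for the label probability must also cover the label when the covariates have no atoms. Her lower bound spreads a conditional probability without changing its mean, and her upper bound uses a dual construction. Lemmas 5 and 10 are stationary counterparts of the first idea, and the audits are related to the second. In Lemma 5, positive entropy takes the place of the absence of atoms. The horizon characterizations in Section 4 have no counterpart in that setting.

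Han, Jiang, and Wu (2024) obtain uniform next-symbol risk bounds without mixing for hidden Markov and renewal models. Their bounds use the small redundancy and memory of those classes. Averaging over window lengths, as in Lemma 7, appears there and in Morvai, Yakowitz, and Algoet (1997). The separation argument in that lemma is the classical description of extreme points by upper envelopes (Phelps, 2001). The estimate for repeated windows is the easier half of the recurrence theorem of Ornstein and Weiss (1993).

Conformal methods for time series address coverage of realized outcomes. Gibbs and Candès (2021) control its long-run frequency for arbitrary sequences. Barber and Pananjady (2025) bound the loss of marginal coverage through dependence coefficients. He and Yang (2026) study multi-step conditional coverage under regularity assumptions. None of these results concerns certification of the entire conditional block law.

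No novelty is claimed for Lemma 1. For indicators and $s=0$, it is a familiar consequence of stationarity, close to Kac's (1947) recurrence formula. Its application to a run of zeros resembles Gott's (1993) lifetime argument. Drucker (2013) obtains confident predictions for arbitrary bit sequences of low density by letting the forecaster choose the date. Here the date is fixed and stationarity supplies the averaging.

**Open problems.** Three questions are not settled here. First, Theorem 12 gives the exact noisy rate only for polytopes and under its condition on $\varepsilon_P$. We have no analogue of (11) for every $K$ and every law. Second, $H^*$ expands without knowing the law, while the optimal schedules in Theorem 9 use a guessing rule suited to it. The cost of adapting over a large family of zero-entropy laws is undetermined. Third, the restrictions $\tau<1/2$ and $\alpha<1/8$ in Theorem 13 come from the proof and may be removable.

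## A Rates for three examples

This appendix proves Corollary 11. If $m_n=o(n)$, then (10) gives, for fixed $J$ and large $n$,

$$u_P(n-Jm_n,m_n)\le m_n\,u_P(\lfloor n/2\rfloor,1).\tag{17}$$

Each positive assertion therefore follows from Theorem 9 and a one-step bound.

**Block entropy.** Every probability vector $q$ satisfies $1-\max q\le-\log\max q\le\operatorname{Ent}(q)$. Hence

$$u_P(k,1)\le\operatorname{Ent}(X_{k+1}\mid X_{1:k})\le\operatorname{Ent}(X_{1:k})/k.$$

This proves (a).

**Bounded complexity increments.** A word $w$ of length $k$ has at most one extension $wa$ with a period at most $k/2$. Indeed, if two extensions had such periods, the Fine–Wilf theorem would give $w$ their greatest common divisor as a period, and the appended symbols would agree.

Occurrences of any other extension are more than $k/2$ places apart, so its probability is at most $2/k$. After $w$, guess the exceptional extension if it exists and has positive probability. Otherwise guess any extension of positive probability. Exactly $N_P(k+1)-N_P(k)$ words of positive probability are missed, and so

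$$u_P(k,1)\le\frac{2\{N_P(k+1)-N_P(k)\}}k.$$

Together with the necessity of $m_n=o(n)$, this proves (b).

**The squarefree process: guessing.** Say that a prime $p$ *hits* $t$ if $t\equiv\omega_p\pmod{p^2}$. Consider $r$ consecutive terms of a progression with difference $p^2$. A prime $q\ne p$ hits $\lfloor r/q^2\rfloor$ terms, plus a Bernoulli number of further terms. These counts are independent, and their total mean is at most $r\sum_qq^{-2}<r/2$. Bernstein's inequality gives an absolute constant $c>0$ such that

$$\Pr\{\text{primes other than $p$ hit at least $3r/4$ terms}\}\le e^{-cr}.\tag{18}$$

We guess $X_{k+1}$ from $X_{1:k}$. Put $y=k^{2/5}$. For $p\le y$, each residue class modulo $p^2$ has at least $\lfloor k^{1/5}\rfloor$ terms in the record. By (18) and a union bound, outside an event of probability $o(1/k)$, the class $\omega_p$ is the only one on which the record vanishes, for every $p\le y$. Use this property to decode those residues, and assume below that decoding succeeds.

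Call a zero *unexplained* if no prime $p\le y$ hits it. Guess zero if a prime $p\le y$ hits $k+1$. Also guess zero if, for some $y<p\le\sqrt k$, the class of $k+1$ modulo $p^2$ contains ten unexplained zeros in the record. Otherwise guess one.

Suppose the guess is zero but $X_{k+1}=1$. The responsible prime $p$ does not hit the class of $k+1$, which has $r\le k^{1/5}$ terms in the record. Each other prime $q>y$ hits at most one of these terms, and does so with probability $r/q^2$. Ten distinct primes must do so. For each $p$, this has probability at most

$$\Big(r\sum_{q>y}q^{-2}\Big)^{10}=O(k^{-2}).$$

The sum over $p$ is $O(k^{-3/2})$.

Suppose instead that the guess is one but $X_{k+1}=0$. Some prime $p>y$ hits $k+1$. If $p\le\sqrt k$, then primes at most $y$ must hit all but nine of the $r=\lfloor k/p^2\rfloor$ terms in that class. By (18), this has probability $O(1/r)=O(p^2/k)$, independently of $\omega_p$. The prime number theorem now gives

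$$u_P(k,1)\le\sum_{p>\sqrt k}\frac1{p^2}+\sum_{p\le\sqrt k}O(1/k)+o(1/k)=O\Big(\frac1{\sqrt k\log k}\Big).$$

By (17), every schedule $m_n=o(\sqrt n\log n)$ is certifiable.

**The squarefree process: obstruction.** Suppose $m_n\ge m:=\lceil c'\sqrt n\log n\rceil$ along a subsequence, for some $c'>0$. Let $I$ be the set of primes with $2n<p^2\le4n$. Its size has order $\sqrt n/\log n$.

Let $I'$ consist of the primes in $I$ that miss $\{1,\dots,n\}$. Reveal $I'$ and every $\omega_p$ with $p\notin I'$. This information determines the record. Let $F$ be the set of the next $m$ dates that no revealed prime hits.

The primes in $I$ miss the record independently, each with probability at least $1/2$. The density of ones is $6/\pi^2>1/2$. With probability tending to one, we therefore have $|I'|\ge|I|/3$ and $|F|\ge m/2$.

Conditionally on the revealed information, the residues for $p\in I'$ are independent and uniform on the $p^2-n$ classes that miss the record. For large $n$, the next $m$ dates lie in distinct such classes. On the preceding event, the block that equals one throughout $F$ has conditional probability at most

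$$\Big(1-\frac m{8n}\Big)^{|I|/3},$$

which is bounded away from one. Every other possible block requires a hit at a specified date of $F$, and so has conditional probability at most $|I|/n\to0$.

Thus $u_P(n,m)$ stays bounded away from zero along the subsequence. Monotonicity of $u_P$ shows that the schedule fails the criterion of Theorem 9. This proves (c). □
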